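\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Capacity Region of the 3-User Rayleigh Fading Interference Channel in the Limit of Many Receive and Many More Transmit Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian interference channel with $M$ antennas per transmitter, $N$ antennas per receiver, and i.i.d.\ Rayleigh fading known only to the receivers. For three users with arbitrary cross gains and powers, we show that the capacity region per receive antenna converges to a single-letter Gaussian Han--Kobayashi region as $N\to\infty$ and $N/M\to0$. The same holds for any number of users if no transmitter disturbs more than two receivers. For $K$ users, we also give a necessary and sufficient condition on the gains under which decoding all messages at all receivers is asymptotically optimal as $N\to\infty$, for all powers and all $M$. The converses hold for arbitrary codes.
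\end{abstract}

\section{Introduction}
The capacity region of the 2-user Gaussian interference channel (IC) is known when interference is very strong \cite{Carleial} or strong \cite{Sato,HK}. In both cases, each receiver can decode both messages at no cost. The extension to three or more users is a long-standing question \cite[Ch.~6]{EGK}. The difficulty is that a receiver now faces a sum of interfering codewords, and this sum can have less entropy than its terms have together.

Chaaban and Sezgin \cite{CS} found the capacity region of the 3-user Gaussian IC in which every receiver has one strong and one very strong interferer. The very strong interferer can be removed first, and bounds on pairs of rates then suffice. Their result was extended to discrete $K$-user channels in \cite{AR}. Farsani \cite{Farsani} gave other sufficient conditions for decoding all messages, which in the Gaussian case require certain channel vectors to be exactly proportional. Outside such cases, transmitters which know the channel coefficients may profit from aligning their signals \cite{SJVJ,CJ}.

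Transmitters often know only the mean strength of each link. In this setting, the degrees of freedom of the 2-user MIMO IC were found in \cite{ZG}, and the 2-user single-antenna capacity region was approximated within a constant gap in \cite{SKD}. The generalized degrees of freedom of the symmetric $K$-user IC were obtained in \cite{DJ}. For general networks, an exact region is known when the users are restricted to Gaussian point-to-point codes \cite{BET}.

In this paper, we consider Rayleigh fading which is unknown to the transmitters. We allow arbitrary codes, keep the gains and powers fixed, and let the number $N$ of receive antennas grow. We obtain two results.
\begin{itemize}
\item For $K$ users, decoding all messages is asymptotically optimal for all powers and all numbers $M$ of transmit antennas if and only if, under every power allocation, every idle receiver collects at least as much power as some active receiver (Theorem~\ref{StrongThm}). For $K=2$ this is Sato's condition. No link needs to be very strong.
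\item For three users and \emph{all} cross gains, whether weak, strong or mixed, the capacity region per receive antenna converges to a Han--Kobayashi (HK) region with four Gaussian layers per user as $N\to\infty$ and $N/M\to0$ (Theorem~\ref{MainThm}). This is our main result. It also covers every $K$-user IC in which each transmitter reaches at most two unintended receivers, such as linear and circular arrays of cells with interference between neighbors.
\end{itemize}
To our knowledge, neither result was known. The limiting region is written with the rate expressions of the constant single-antenna IC. For that channel itself, Gaussian HK coding is reported to be suboptimal already for two users \cite{Wydaeghe}, and we make no claim about its capacity.

The proofs have two ingredients. The first expresses the mutual information across a Gaussian random matrix through that of a channel without fading. For i.i.d.\ inputs, such a formula was predicted in \cite{Tanaka,GV} and proved in \cite{RP,BDMK}, and more general versions were postulated in \cite{Reeves}. We prove a version for arbitrary codebooks which is uniform in the block length and in $M$. The idea of obtaining concentration from optimality at a contact point comes from Mourrat's work on spin glasses \cite{Mourrat}. The second ingredient shows that every codebook is dominated by a four-layer code which causes no more disturbance at two given receivers. It rests on a duality between submodularity and an exchange property, of a kind familiar from discrete convex analysis \cite{Murota}.

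Section~\ref{Model} defines the channel, Section~\ref{Main} presents the results, and Section~\ref{Conclusion} lists what remains open. The longer proofs are in the appendices.

\section{System Model}
\label{Model}
Let $[K]=\{1,\dots,K\}$. At time $t$, receiver $j\in[K]$ observes
\[
Y_{j,t}=\sum_{i=1}^K\sqrt{g_{ij}}\,\bH_{ij,t}X_{i,t}+Z_{j,t}.
\]
Here $X_{i,t}\in\mathbb{C}^M$ is the signal of transmitter $i$, and $g_{ij}\geq0$ is the power gain from transmitter $i$ to receiver $j$, with $g_{ii}>0$. The entries of the $N\times M$ matrices $\bH_{ij,t}$ and of the vectors $Z_{j,t}$ are $\mathcal{CN}(0,1)$, independent across antennas, links and time. The receivers know the matrices, while the transmitters know only their distribution and the gains.

Logarithms are natural and rates are counted per receive antenna. In a code of length $n$, user $i$ maps one of $\lfloor e^{nNR_i}\rfloor$ messages to a codeword $X_i$ with $\sum_t|X_{i,t}|^2\leq nP_i$. The messages are independent and uniform. The capacity region $\mathcal{C}_{M,N}$ is the closure of the set of tuples $R$ for which the average error probability can be made to vanish as $n\to\infty$, with $M$ and $N$ fixed.

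We write $R(S)=\sum_{i\in S}R_i$, and $R\ominus c$ for the vector with entries $(R_i-c)_+$. We will use that the sum of $R\ominus c$ over $S$ is at most $(R(S)-c)_+$. Inequalities between vectors, as well as the maximum $\vee$ and the minimum $\wedge$, are taken entrywise.

White Gaussian inputs with received powers $x_i$ give the mutual information
\[
\Lambda\big((x_i)_i\big)=\frac1N\,\E\log\det\Big(\mathbf{I}+\frac1M\sum_i x_i\bH_i\bH_i^*\Big),
\]
where the $\bH_i$ are independent fading matrices. Appendix~\ref{AppStrong} shows that
\begin{equation}
\label{Hardening}
\log\Big(1+\sum_ix_i\Big)-\frac NM\ \leq\ \Lambda\big((x_i)_i\big)\ \leq\ \log\Big(1+\sum_ix_i\Big),
\end{equation}
where the lower bound assumes $M\geq N$.

\section{Main Results}
\label{Main}
We begin with two definitions and a lemma, and illustrate their use on an example before stating the theorems.

\begin{definition}
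The intersection of the multiple access channel (MAC) regions of the $K$ receivers is
\[
\mathcal{D}_{M,N}=\big\{R\in\R_+^K:\ R(S)\leq\Lambda\big((g_{ij}P_i)_{i\in S}\big)\ \ \forall j\in[K],\ S\subseteq[K]\big\}.
\]
\end{definition}
This region is achieved by decoding all messages at all receivers, so $\mathcal{D}_{M,N}\subseteq\mathcal{C}_{M,N}$.

\begin{definition}
A \emph{profile} is a bounded, concave, continuously differentiable function $f:\R_+^n\to\R_+$ with $f(0)=0$, such that $0\leq\nabla f(s')\leq\nabla f(s)$ whenever $s\leq s'$.
\end{definition}
A profile is nondecreasing. It is also submodular, i.e., $f(s\wedge s')+f(s\vee s')\leq f(s)+f(s')$. It will describe how much a codeword reveals when it is observed alone and without fading, at a signal-to-noise ratio proportional to $s_t$ at time $t$.

For $\eta\in(0,\infty)^n$, let $\phi(\eta)=\sum_t(\eta_t-1-\log\eta_t)$. Then
\begin{equation}
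\label{Legendre}
\min_\eta\{x\cdot\eta+\phi(\eta)\}=\sum_t\log(1+x_t),\qquad x\in\R_+^n.
\end{equation}
For a given code, let $I_j(S)=\frac1{nN}I(X_S;Y_j|X_{S^c},\bH)$, where $\bH$ collects all fading matrices.

\begin{lemma}
\label{NetLemma}
There are positive numbers $\delta_N\to0$, depending on $K$, the gains and the powers, but not on $M$ or $n$, with the following property. For every code there are random profiles $f_1,\dots,f_K$, taking finitely many values, such that
\[
\E\sup f_i\leq nR_i,\qquad \E\sum_t\partial_tf_i(0)\leq nP_i,\qquad \Big|I_j(S)-\frac1n\E J_j(S)\Big|\leq\delta_N
\]
for all $i,j$ and $S$, where
\[
J_j(S)=\min_\eta\Big\{\sum_{i\in S}f_i(g_{ij}\eta)+\phi(\eta)\Big\}.
\]
\end{lemma}
\begin{proof}
See Appendices \ref{AppMatrix} and \ref{AppNet}.
\end{proof}

The same $K$ profiles describe all receivers. Thus, to first order in $N$, the users cannot gain from the relative position of their codebooks in antenna space. They can still coordinate in time.

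If $R$ is achievable, Fano's inequality and the independence of the messages give a code with
\begin{equation}
\label{Fano}
R_j\leq I_j(S)-I_j(S\setminus\{j\})+\delta_N\qquad\text{whenever } j\in S.
\end{equation}

Consider, as an example, three users with
\[
g_{31}\geq g_{32}\geq g_{33},\qquad g_{12}\geq g_{13}\geq g_{11},\qquad g_{23}\geq g_{21}\geq g_{22}.
\]
This is the cyclic pattern of \cite{CS}, with each very strong condition replaced by a comparison with the other cross link of the same transmitter. Since profiles are nondecreasing, $J_1(\{2,3\})\geq J_2(\{2,3\})$ and $J_2(\{3\})\geq J_3(\{3\})$. Adding three instances of \eqref{Fano}, we get
\begin{align*}
R_1+R_2+R_3&\leq I_1([3])+\big[I_2(\{2,3\})-I_1(\{2,3\})\big]+\big[I_3(\{3\})-I_2(\{3\})\big]+3\delta_N\\
&\leq I_1([3])+7\delta_N.
\end{align*}
This is a MAC bound on all three rates, which the pairwise argument of \cite{CS} does not provide. Using concavity in addition to monotonicity leads to the exact condition.

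\begin{theorem}
\label{StrongThm}
Consider the following condition on the gains of a $K$-user IC: for every $j$ and every nonzero $p\in\R_+^K$ with $p_j=0$,
\begin{equation}
\label{Strong}
\sum_ig_{ij}p_i\ \geq\ \min_{k:\,p_k>0}\ \sum_ig_{ik}p_i.
\end{equation}
\begin{enumerate}
\item If it holds, then for all powers and all $M,N$, every $R\in\mathcal{C}_{M,N}$ satisfies $R\ominus3K\delta_N\in\mathcal{D}_{M,N}$.
\item If it fails, there are powers and constants $c,\Delta>0$ such that, for all $N$ and all $M\geq cN$, the region $\mathcal{C}_{M,N}$ contains a point at distance at least $\Delta$ from $\mathcal{D}_{M,N}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{AppStrong}.
\end{proof}

Condition \eqref{Strong} holds for the symmetric IC with direct gains $1$ and cross gains $g\geq1$. If $g>1$, it holds with a margin of at least $(g-1)\sum_ip_i/K$, and hence also for all nearby gain matrices. For three users, it is equivalent to
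\begin{equation}
\label{Three}
g_{ij}\geq g_{ii},\qquad (g_{ij}-g_{ii})(g_{kj}-g_{kk})\geq(g_{ik}-g_{ij})_+\,(g_{ki}-g_{kj})_+
\end{equation}
for all $\{i,j,k\}=\{1,2,3\}$. Indeed, vectors $p$ with one positive entry give the first inequality. A violation with $p_i,p_k>0$ means that $(g_{ki}-g_{kj})p_k>(g_{ij}-g_{ii})p_i$ and $(g_{ik}-g_{ij})p_i>(g_{kj}-g_{kk})p_k$. When all links are strong, this is possible exactly if the second inequality fails.

So six strong links do not always make it optimal to decode everything. We now treat all gains at once. Let $K\geq3$, and assume that for each $i$ there is a two-element set $\cV_i\subseteq[K]\setminus\{i\}$ with
\begin{equation}
\label{Two}
g_{ij}=0\qquad\text{for all } j\notin\cV_i\cup\{i\}.
\end{equation}
For $K=3$ this is no restriction.

User $i$ splits its message into four layers, indexed by the subsets $A\subseteq\cV_i$. Layer $A$ is decoded by receiver $i$ and by the receivers in $A$. Receiver $j\neq i$ therefore treats the layers in $\cN_{ij}=\{A\subseteq\cV_i:j\notin A\}$ as noise. We let $\cN_{jj}$ be the empty family. A family $\cE$ of layers is called a \emph{lower family} if it contains all subsets of each of its members.

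\begin{definition}
The Gaussian HK region $\mathcal{G}$ is the closure of the set of tuples $R_i=\sum_AR_{i,A}$, $R_{i,A}\geq0$, with the following property. There are a finite random variable $Q$ and powers $p_{i,A}(Q)\geq0$ with $\E\sum_Ap_{i,A}\leq P_i$ such that
\begin{equation}
\label{HK}
\sum_iR_i(\cE_i\setminus\cN_{ij})\ \leq\ \E\log\frac{1+\sum_ig_{ij}\,p_i(\cE_i)}{1+\sum_ig_{ij}\,p_i(\cN_{ij})}
\end{equation}
for every $j$ and all lower families $\cE_i\supseteq\cN_{ij}$, $i\in[K]$, with $\cE_j$ nonempty. Here $R_i(\cE)$ and $p_i(\cE)$ denote sums over $A\in\cE$.
\end{definition}

The next lemma explains why four layers are enough.

\begin{lemma}
\label{Envelope}
Let $f$ be a profile, let $\rho=\sup f$, and let $s^a,s^b\in\R_+^n$. There are numbers $\rho_A\geq0$ and vectors $\pi_A\in\R_+^n$, for $A\subseteq\{a,b\}$, with $\sum_A\rho_A=\rho$ and $\sum_A\pi_A=\nabla f(0)$, such that
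\begin{equation}
\label{Dominate}
f(s)\leq\rho-\rho(\cE)+\pi(\cE)\cdot s
\end{equation}
for every $s\in\R_+^n$ and every lower family $\cE$. For $j\in\{a,b\}$, equality holds when $s=s^j$ and $\cE=\{A:j\notin A\}$.
\end{lemma}
\begin{proof}
Define $f^*(m)=\sup_{s\geq0}\{f(s)-m\cdot s\}$. This function is nonincreasing. It takes values in $[0,\rho]$ for $m\geq0$ and is infinite otherwise. Let $m^a=\nabla f(s^a)$ and $m^b=\nabla f(s^b)$. By concavity, the supremum defining $f^*(m^j)$ is attained at $s^j$. We claim that there are $u,w$ with
\begin{equation}
\label{Exchange}
u+w=m^a+m^b,\qquad m^a\vee m^b\leq u\leq\nabla f(0),\qquad f^*(u)+f^*(w)\leq f^*(m^a)+f^*(m^b).
\end{equation}

Let $0\leq x\leq y$. Let $z$ agree with $x$ where $m^a_t\geq m^b_t$ and with $y$ elsewhere, and let $z'=x+y-z$. Then $z\wedge z'=x$ and $z\vee z'=y$, so submodularity gives
\begin{align*}
f(x)+f(y)-(m^a\vee m^b)\cdot x-(m^a\wedge m^b)\cdot y&\leq f(z)-m^a\cdot z+f(z')-m^b\cdot z'\\
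&\leq f^*(m^a)+f^*(m^b).
\end{align*}
The left side is concave in $(x,y)$, and the constraint $x\leq y$ is strictly feasible. By Lagrange duality, there is a vector $\theta\geq0$ such that the left side plus $\theta\cdot(y-x)$ is at most $f^*(m^a)+f^*(m^b)$ for \emph{all} $x,y\geq0$. Thus $u=(m^a\vee m^b)+\theta$ and $w=(m^a\wedge m^b)-\theta$ satisfy \eqref{Exchange}, except possibly for $u\leq\nabla f(0)$.

As long as $u_t\geq\partial_tf(0)$, the function $f(s)-u\cdot s$ is nonincreasing in $s_t$, and $f^*(u)$ does not depend on $u_t$. We may therefore replace $u$ by $u\wedge\nabla f(0)$ and increase $w$ accordingly. This proves the claim. Since $f^*(w)$ is finite, $0\leq w\leq m^a\wedge m^b$.

Now choose
\[
\begin{array}{c|c|c}
A&\pi_A&\rho_A\\\hline
\emptyset&w&\rho-f^*(w)\\
\{a\}&u-m^a&f^*(w)-f^*(m^b)\\
\{b\}&u-m^b&f^*(w)-f^*(m^a)\\
\{a,b\}&\nabla f(0)-u&f^*(m^a)+f^*(m^b)-f^*(w)
\end{array}
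\]
All entries are nonnegative, and $\rho_{\{a,b\}}\geq f^*(u)$. For the six lower families, the right side of \eqref{Dominate} equals
\[
\rho,\quad f^*(w)+w\cdot s,\quad f^*(m^a)+m^a\cdot s,\quad f^*(m^b)+m^b\cdot s,\quad \rho_{\{a,b\}}+u\cdot s,\quad \nabla f(0)\cdot s.
\]
Each of these is at least $f(s)$. The third and fourth belong to $\{A:a\notin A\}$ and $\{A:b\notin A\}$, and they are the tangents at $s^a$ and $s^b$.
\end{proof}

\begin{theorem}
\label{MainThm}
Consider the IC of Section~\ref{Model} with three users and arbitrary cross gains and powers, or with $K>3$ users and gains satisfying \eqref{Two}.
\begin{enumerate}
\item For all $M,N$, every $R\in\mathcal{C}_{M,N}$ satisfies $R\ominus12\delta_N\in\mathcal{G}$.
\item For $M\geq N$, every $R\in\mathcal{G}$ satisfies $R\ominus(4N/M)\in\mathcal{C}_{M,N}$.
\end{enumerate}
Consequently, $\mathcal{C}_{M,N}\to\mathcal{G}$ in Hausdorff distance as $N\to\infty$ and $N/M\to0$.
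\end{theorem}
\begin{proof}
The converse applies Lemma~\ref{Envelope} to the profile of each user, at the two points where its unintended receivers operate. The details and the achievability proof are in Appendix~\ref{AppMain}.
\end{proof}

\section{Conclusion}
\label{Conclusion}
For Rayleigh fading known only to the receivers, we found the capacity region per receive antenna of every 3-user IC in the limit $N\to\infty$, $N/M\to0$. We also found the gains for which Sato's theorem extends to $K$ users as $N\to\infty$, for all powers and all $M$.

If $M/N\geq1$ stays fixed and \eqref{Three} fails, our inner and outer bounds leave a gap of up to $4N/M+o(1)$ nats per user and antenna. Lemma~\ref{Envelope} handles two unintended receivers only, so the general 4-user IC remains open. Since $\delta_N$ vanishes only in the limit, the results do not give the exact capacity for a fixed number of antennas.

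\appendices

\section{The Mutual Information across a Gaussian Matrix}
\label{AppMatrix}
Let $X=(X_1,\dots,X_n)$ have an arbitrary distribution with finite support, where $X_t\in\mathbb{C}^D$ and $|X_t|^2\leq B$. In this appendix, $C$ denotes constants which depend only on $B$. For an integer $r\geq0$ and $s\in\R_+^n$, let the observation $O$ consist of
\[
\bh_{t,l},\qquad y_{t,l}=\bh_{t,l}^TX_t+z_{t,l},\qquad \sqrt{s_t}\,X_t+Z'_t\qquad(t\leq n,\ l\leq r).
\]
All entries of $\bh,z,Z'$ are independent $\mathcal{CN}(0,1)$ variables, independent of $X$. We call the observations with a fixed index $l$ a \emph{row}. Put $I(r,s)=I(X;O)$ and, for $0\leq r\leq N$,
\[
G_r=\min_\eta\big\{I(r,(N-r)\eta)+(N-r)\phi(\eta)\big\}.
\]
Thus $G_N=I(N,0)$ belongs to the fading channel, while $G_0$ involves no fading. A superscript $v$ means that the law of $X$ is conditioned on $V=v$.

\begin{lemma}
\label{MatrixLemma}
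(a) $G_N\leq G_0+Cn\sqrt N$.

(b) There is a function $V$ of $X$ with $H(V)\leq Cn\sqrt N$ and $\E G_0^V\leq G_N+CnN^{7/8}$.
\end{lemma}

We use three known facts.

\emph{Fact 1} \cite{GSV,PP}. Let $\Sigma_t$ be the covariance matrix of $X_t$ given $O$. Let $\Gamma_{tt'}$ be the cross-covariance of $X_t$ and $X_{t'}$ given $O$, when both are viewed as real vectors. Then
\[
\frac{\partial I}{\partial s_t}=\E\tr\Sigma_t,\qquad \frac{\partial^2I}{\partial s_t\partial s_{t'}}=-2\,\E\|\Gamma_{tt'}\|_F^2.
\]
For $r>0$, these formulas are applied to the law of $X$ given the rows. They imply that $I$ is concave in $s$ (by the Schur product theorem), that its gradient is nonincreasing, and that $-\partial^2I/\partial s_t^2\geq\E\|\Sigma_t\|_F^2$.

\emph{Fact 2} (Stam's inequality, see \cite{DCT}). A random variable $y$ with a smooth density $q$ on $\mathbb{C}=\R^2$ and finite variance satisfies $h(y)\geq\log(\pi e)-\log\big(\tfrac14\E|\nabla\log q(y)|^2\big)$.

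\emph{Fact 3} \cite{BLM}. A $1$-Lipschitz function $\xi$ of a standard Gaussian vector satisfies $\Pr(|\xi-\E\xi|>x)\leq2e^{-x^2/2}$. By the union bound, $\E\max(\xi-\E\xi)^2\leq Cn$ for any collection of $2^n$ such functions.

\subsection*{Proof of (a)}
Let $\eta$ attain $G_0$. It lies in $(0,1]^n$, since both terms increase with $\eta_t$ beyond $1$. Write $I[r,k]=I(r,k\eta)$, and let $\varepsilon_t=\E\tr\Sigma_t$ at this point. For $k\geq1$, let $b(r,k)=I[r,k]-I[r,k-1]$. By Fact 1, $\eta\cdot\varepsilon\leq b(r,k)\leq nB$. The Gaussian entropy bound, Jensen's inequality and \eqref{Legendre} give
\begin{equation}
\label{OneRow}
I[r+1,k]-I[r,k]\leq\sum_t\log(1+\varepsilon_t)\leq\eta\cdot\varepsilon+\phi(\eta).
\end{equation}
Hence
\[
I[r+1,k]-I[r,k+1]\leq b(r,k)-b(r,k+1)+\phi(\eta).
\]
Let $L=\lceil\sqrt N\rceil$ and $\Psi_r=\sum_{l=1}^LI[r,N-r+l]$. For $r<N$, summing the last inequality over $k=N-r,\dots,N-r+L-1$ gives $\Psi_{r+1}-\Psi_r\leq nB+L\phi(\eta)$. Also, $\Psi_N\geq LG_N$ and $\Psi_0\leq L(I[0,N]+LnB)$. Therefore $G_N\leq G_0+nB(L+N/L)$. \hfill$\square$

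\subsection*{Proof of (b)}
Let $V_0=(\lfloor N|X_t|^2\rfloor)_{t\leq n}$, and define
\[
\widehat G_r=\min_V\big\{\E G_r^V+\sqrt N\,H(V)\big\},
\]
where $V$ runs through the finitely many partitions of the support of $X$ which refine $V_0$. The choice $V=V_0$ gives $\widehat G_N\leq G_N+n\sqrt N\log(NB+1)$. With $k=N-r$, we will show that
\begin{equation}
\label{Step}
\widehat G_{r-1}-\widehat G_r\leq
\begin{cases}
Cn,&k<4\sqrt N,\\
Cn(\sqrt N/k)^{1/4},&k\geq4\sqrt N.
\end{cases}
\end{equation}
Summation yields $\widehat G_0\leq G_N+CnN^{7/8}$. Since $G_0^v\geq0$ and $G_N\leq nNB$, the partition attaining $\widehat G_0$ then has both required properties.

Fix $V$ attaining $\widehat G_r$. For each value $v$, fix $\eta=\eta^v$ attaining $G_r^v$, and consider the observation $O$ with parameters $(r,k\eta)$. Expectations and posteriors below are conditional on $V=v$, and $\overline\E$ includes the average over $V$. Put $e_t=\tr\Sigma_t\in[0,B]$ and $\varepsilon_t=\E e_t$. For $k\geq1$, the first and second order conditions at the minimum, together with Fact 1, give
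\begin{equation}
\label{Optimal}
\eta_t=\frac1{1+\varepsilon_t},\qquad \E\|\Sigma_t\|_F^2\leq\frac{(1+B)^2}{k}.
\end{equation}
In particular, $\phi(\eta)\leq Cn$. Using the same $V$ and $\eta$ for $r-1$ proves the first case of \eqref{Step}; for $k=0$ we take $\eta_t=1$. From now on, $k\geq4\sqrt N$ and $\gamma=(\sqrt N/k)^{1/2}$.

\smallskip
\emph{Step 1: concentration of the information density.}
For $F\subseteq[n]$, let $O_F=(\sqrt{k\gamma}\,X_t+Z''_t)_{t\in F}$, where $Z''$ is fresh noise. Observing $(O,O_F)$ is equivalent to using the parameters $(r,k(\eta+\gamma1_F))$. Let $\iota_F$ be the information density between $X$ and $(O,O_F)$. We claim that
\begin{equation}
\label{Density}
\E\max_F\big|\iota_F-\E(\iota_F|X)\big|\leq Cn\sqrt N.
\end{equation}

Fix $X=x$. For $x'$ drawn from the prior, put $d=x-x'$, $u_{t,l}=z_{t,l}+\bh_{t,l}^Td_t$, and
\[
w_F=\sum_t\Big(k\eta_t|d_t|^2+2\sqrt{k\eta_t}\re d_t^*Z'_t\Big)+\sum_{t\in F}\Big(k\gamma|d_t|^2+2\sqrt{k\gamma}\re d_t^*Z''_t\Big).
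\]
Let $\nu_F$ be the prior reweighted by $e^{-w_F}$ and normalized. Then $\iota_F=T_F+U_F-|z|^2$, where
\[
T_F=-\log\E_{x'}e^{-w_F},\qquad U_F=-\log\E_{x'\sim\nu_F}e^{-|u|^2}\geq0.
\]
The gradient of $w_F$ in $(Z',Z'')$ has squared norm at most $CnN$, so the same holds for $T_F$ and $U_F$. The gradient of $|u|^2$ in $(\bh,z)$ has squared norm at most $C|u|^2$, and the gradient of $U_F$ in these variables is its posterior mean. The posterior mean of $|u|^2$ is at most $U_F$, because the difference is the divergence of the posterior from $\nu_F$. Thus $|\nabla U_F|^2\leq C(U_F+nN)$.

It follows that $T_F/\sqrt{nN}$ and $\xi_F=\sqrt{U_F+nN}$ are $C$-Lipschitz. As $\nu_F$ does not depend on $(\bh,z)$, Jensen's inequality gives $\E U_F\leq(1+4B)nN$, so $\E\xi_F\leq C\sqrt{nN}$. Now \eqref{Density} follows from Fact 3, the identity
\[
U_F-\E U_F=(\xi_F-\E\xi_F)^2+2(\E\xi_F)(\xi_F-\E\xi_F)-\operatorname{Var}\xi_F,
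\]
and $\operatorname{Var}|z|^2\leq nN$.

\smallskip
\emph{Step 2: concentration of the posterior variance.}
The set $\widehat F=\{t:e_t<\varepsilon_t\}$ is a function of $O$. Given $O$, the mean of $\iota_{\widehat F}-\iota_\emptyset$ is the information which $O_{\widehat F}$ carries about $X$ under the posterior. By Fact 1, this is at most $k\gamma\sum_{t\in\widehat F}e_t$. Writing $\varepsilon(F)=\sum_{t\in F}\varepsilon_t$, we obtain
\begin{equation}
\label{Gain}
\E\big[\iota_{\widehat F}-k\gamma\,\varepsilon(\widehat F)\big]\leq I^v(r,k\eta)-\frac{k\gamma}2\sum_t\E|e_t-\varepsilon_t|.
\end{equation}
Let $F(x)$ minimize $\E(\iota_F|X=x)-k\gamma\,\varepsilon(F)$ over $F$. By \eqref{Density}, inequality \eqref{Gain} holds with $F(X)$ in place of $\widehat F$ if we add $Cn\sqrt N$ to its right side.

Refine $V$ to $V'=(V,F(X))$, so that $H(V')\leq H(V)+n$. On the cell $(v,F)$, use the vector $\eta+\gamma1_F$. A mutual information is at most the conditional divergence of the channel from any fixed output law, so
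\[
I^{v,F}\big(r,k(\eta+\gamma1_F)\big)\leq\E[\iota_F\,|\,F(X)=F].
\]
By \eqref{Optimal} and Taylor's formula, $\phi(\eta+\gamma1_F)\leq\phi(\eta)-\gamma\,\varepsilon(F)+Cn\gamma^2$. Together, these bounds give
\[
\overline\E G_r^{V'}+\sqrt N H(V')\leq\widehat G_r-\frac{k\gamma}2\sum_t\overline\E|e_t-\varepsilon_t|+Cn(\sqrt N+k\gamma^2).
\]
The left side is at least $\widehat G_r$, and $\sqrt N=k\gamma^2$. Therefore
\begin{equation}
\label{Variance}
\sum_t\overline\E|e_t-\varepsilon_t|\leq Cn\gamma.
\end{equation}

\smallskip
\emph{Step 3: removing a row.}
Let $x'$ now be drawn from the posterior given $O$, conditionally independently of $X$, and let $\langle\cdot\rangle$ denote the average over $x'$. Fix $t$ and write $\bh,y,z$ for $\bh_{t,r},y_{t,r},z_{t,r}$. Put $m=\langle x'_t\rangle$, $d=X_t-x'_t$ and $u=y-\bh^Tx'_t=z+\bh^Td$. Given $O$, the variables $z$ and $u$ are i.i.d., so
\[
\Phi_t:=\E|\langle u\rangle|^2=\E[\bar zu].
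\]
The logarithm of the density of $y$ given the rest of $O$ has gradient $-2\langle u\rangle$. By Fact 2 and Jensen's inequality, the entropy of $y$ given the rest of $O$ is at least $\log(\pi e/\Phi_t)$. Summing over $t$, and using that conditioning reduces entropy, we get
\begin{equation}
\label{Remove}
I^v(r-1,k\eta)\leq I^v(r,k\eta)+\sum_t\log\Phi_t.
\end{equation}

For fixed $X$ and noises, the unnormalized posterior weight of $x'$ depends on $\bh$ only through the factor $e^{-|u|^2}$. Gaussian integration by parts in $\bh$ therefore gives
\[
1-\Phi_t=-\E\big[\bar z\,\bh^T\langle d\rangle\big]=\E[\bar zu\,\omega_t],\qquad \omega_t=d^*(d-\langle d\rangle)=(X_t-x'_t)^*(m-x'_t).
\]
Since $\E|zu|^2\leq\E|z|^4=2$, it follows from \eqref{Optimal} that
\[
\log\frac{\Phi_t}{\eta_t}\leq(1+\varepsilon_t)\Phi_t-1=\E[\bar zu(\varepsilon_t-\omega_t)]\leq\big(2\,\E|\omega_t-\varepsilon_t|^2\big)^{1/2}.
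\]
We decompose
\[
\omega_t-\varepsilon_t=(X_t-m)^*(m-x'_t)+\big(|x'_t|^2-\langle|x'_t|^2\rangle\big)-2\re m^*(x'_t-m)+(e_t-\varepsilon_t).
\]
The mean squares of the four terms are at most $\E\|\Sigma_t\|_F^2$, $N^{-2}$, $4B\,\E\|\Sigma_t\|_F$ and $B\,\E|e_t-\varepsilon_t|$. The second of these bounds holds because $V$ refines $V_0$. By \eqref{Optimal}, \eqref{Variance}, $k^{-1/2}\leq\gamma$ and the Cauchy--Schwarz inequality,
\begin{equation}
\label{Fisher}
\overline\E\sum_t\log\frac{\Phi_t}{\eta_t}\leq Cn\sqrt\gamma.
\end{equation}

\smallskip
\emph{Step 4: increasing the signal-to-noise ratio.}
Let $\ell=\sqrt k\leq k/2$. Then
\begin{align*}
I^v(r-1,(k+1)\eta)-I^v(r-1,k\eta)
&\stackrel{(a)}{\leq}\tfrac1\ell\big[I^v(r-1,k\eta)-I^v(r-1,(k-\ell)\eta)\big]\\
&\stackrel{(b)}{\leq}\tfrac1\ell\big[I^v(r,k\eta)-I^v(r,(k-\ell)\eta)+nB\big]\\
&\stackrel{(c)}{\leq}\tfrac1\ell\big[k\phi((1-\ell/k)\eta)-k\phi(\eta)+nB\big]\\
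&\stackrel{(d)}{\leq}\sum_t(1-\eta_t)+\frac{n(1+B)}{\sqrt k}.
\end{align*}
Here $(a)$ is concavity, $(b)$ holds because a row adds at most $nB$ by the first inequality of \eqref{OneRow}, $(c)$ is the optimality of $\eta$, and $(d)$ uses $-\log(1-x)\leq x+x^2$ on $[0,\frac12]$.

Finally, use $\eta$ as a candidate in $G_{r-1}^v$. Since $\sum_t(1-\eta_t)+\phi(\eta)=-\sum_t\log\eta_t$, the last bound and \eqref{Remove} give
\[
G_{r-1}^v-G_r^v\leq\sum_t\log\frac{\Phi_t}{\eta_t}+\frac{Cn}{\sqrt k}.
\]
Averaging over $V$ and applying \eqref{Fisher} proves \eqref{Step}. \hfill$\square$

\section{Proof of Lemma \ref{NetLemma}}
\label{AppNet}
We first make the inputs bounded. Fix a level $\tau$, and let $\widetilde X_{i,t}$ equal $X_{i,t}$ if $|X_{i,t}|^2\leq\tau$ and $0$ otherwise. The $\widetilde X_i$ are still independent. Let $\mathcal{T}$ be the set of times at which some input is changed. Then $H(\mathcal{T})\leq n$ and $\E|\mathcal{T}|\leq n\alpha$, where $\alpha=\sum_iP_i/\tau$.

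Let $Y$ be the output of receiver $j$ when only the users in $S$ transmit, so that $nNI_j(S)=h(Y|\bH)-h(Z_j)$. Conditioning on $\mathcal{T}$ changes this by at most $n$. Given $\mathcal{T}$, the outputs outside $\mathcal{T}$ are the same for $X$ and $\widetilde X$. For either input, the outputs inside $\mathcal{T}$ add an amount between $0$ and $nN\alpha\log(1+\sum_ig_{ij}P_i/\alpha)$, by the Gaussian entropy bound and Jensen's inequality. Hence replacing $X$ by $\widetilde X$ changes $I_j(S)$ by at most $1/N+\kappa(\tau)$, where $\kappa(\tau)\to0$ as $\tau\to\infty$, uniformly in $M$, $N$ and the code.

For each pair $(j,S)$, apply Lemma~\ref{MatrixLemma} to the stacked vectors $(\sqrt{g_{ij}}\widetilde X_{i,t})_{i\in S}$, with $B=K\tau\max_{i,k}g_{ik}$. The corresponding $G_N$ equals $nNI_j(S)$ for the bounded inputs. Let $V_{j,S}$ be the variable from part (b), and let $V$ collect all these variables. Then $H(V)\leq CK2^Kn\sqrt N$.

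Further conditioning does not increase the average mutual information across a fixed channel, so $\E G_0^V\leq\E G_0^{V_{j,S}}\leq G_N+CnN^{7/8}$. In the other direction, part (a) applied to each cell gives
\[
G_N\leq H(V)+\E G_N^V\leq H(V)+\E G_0^V+Cn\sqrt N.
\]

Define
\[
f_i^v(s)=\frac1N\,I\Big(\widetilde X_i;\big(\sqrt{Ns_t}\,\widetilde X_{i,t}+Z'_t\big)_{t\leq n}\,\Big|\,V=v\Big),
\]
and let $f_i=f_i^V$. By Fact 1, these are profiles. They satisfy $\E\sup f_i\leq H(\widetilde X_i|V)/N\leq nR_i$ and $\E\,\partial_tf_i(0)\leq\E|X_{i,t}|^2$.

The difference $N\sum_{i\in S}f_i^v(g_{ij}\eta)-I^v(0,N\eta)$ is the divergence between the joint law of the users' separate noisy observations and the product of its marginals. By data processing, it lies between $0$ and
\[
\sum_{i\in S}H(\widetilde X_i|V=v)-H(\widetilde X_S|V=v),
\]
for every $\eta$. Since the users are independent, the mean of this quantity is at most $H(V)$. Thus $|N\E J_j(S)-\E G_0^V|\leq H(V)$.

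Altogether, $|I_j(S)-\frac1n\E J_j(S)|\leq\kappa(\tau)+C'N^{-1/8}$, where $C'$ depends only on $\tau$, $K$ and the gains. Letting $\tau$ grow sufficiently slowly with $N$ completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{StrongThm}}
\label{AppStrong}
We first prove \eqref{Hardening}. The upper bound is Jensen's inequality. For the lower bound, let $W_i=\bH_i\bH_i^*/M$. The matrix $(\mathbf{I}+\sum_ix_iW_i)/(1+\sum_ix_i)$ is a convex combination of $\mathbf{I}$ and the $W_i$. By concavity of $\log\det$, it suffices to show that $\E\log\det W_1\geq-N^2/M$. The digamma function satisfies $\psi(m)\geq\log(m-\frac12)\geq\int_{m-1}^m\log x\,dx$. With $\beta=N/M\leq1$, the formula for the Wishart determinant \cite{TV} gives
\[
\E\log\det W_1=\sum_{m=M-N+1}^M\big(\psi(m)-\log M\big)\geq M\int_{1-\beta}^1\log x\,dx\geq-M\beta^2.
\]

\emph{Part 1.} Fix $j$ and a nonempty set $S$ with $j\notin S$. By \eqref{Strong}, every probability vector $p$ on $S$ satisfies $\min_{k\in S}\sum_i(g_{ik}-g_{ij})p_i\leq0$. By the minimax theorem, there is a probability vector $\lambda$ on $S$ with $\sum_k\lambda_kg_{ik}\leq g_{ij}$ for all $i\in S$. Profiles are concave and nondecreasing, so $\sum_k\lambda_kf_i(g_{ik}\eta)\leq f_i(g_{ij}\eta)$. Choosing the $\eta$ which attains $J_j(S)$ gives $\sum_k\lambda_kJ_k(S)\leq J_j(S)$. By Lemma~\ref{NetLemma},
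\begin{equation}
\label{Compare}
\min_{k\in S}I_k(S)\leq I_j(S)+2\delta_N.
\end{equation}

For a code satisfying \eqref{Fano}, we now show by induction on $|S|$ that
\[
R(S)\leq I_j(S)+3|S|\delta_N\qquad\text{for all } j.
\]
This is trivial for the empty set. For $j\in S$, inequality \eqref{Fano} and the hypothesis for $S\setminus\{j\}$ give $R(S)\leq I_j(S)+(3|S|-2)\delta_N$. For $j\notin S$, the claim then follows from \eqref{Compare}.

Finally, $I_j(S)\leq\Lambda((g_{ij}P_i)_{i\in S})$. As in \cite{Telatar}, this follows from the Gaussian entropy bound, the independence of the users, the concavity of $\log\det$ and the unitary invariance of the fading. Hence $R\ominus3K\delta_N\in\mathcal{D}_{M,N}$.

\emph{Part 2.} Choose $j$ and $p$ violating \eqref{Strong}, with $S=\{i:p_i>0\}$ as small as possible. If $|S|>1$, then all links are strong. So in every case $g_{ik}>0$ for all $i,k\in S$. Choose $\sigma$ with
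\[
\sum_ig_{ij}p_i<\sigma<\min_{k\in S}\sum_ig_{ik}p_i.
\]
For $i\in S$, set $P_i=\tau p_i$ and $R_i=\log(\tau\sigma)/|S|$. The other users have power limit $1$ and rate $0$, and stay silent.

Fix $\tau$ large. Then $R(S')<\log(1+\sum_{i\in S'}g_{ik}P_i)$ for all $k\in S$ and all nonempty $S'\subseteq S$. For $S'=S$ this follows from the choice of $\sigma$, and for smaller sets from comparing the coefficients of $\log\tau$. By \eqref{Hardening}, the receivers in $S$ can decode all these messages once $M/N$ is large enough. Thus $R\in\mathcal{C}_{M,N}$.

On the other hand, $R(S)>\log(1+\tau\sum_ig_{ij}p_i)$. By \eqref{Hardening}, $R$ violates a constraint of $\mathcal{D}_{M,N}$ by a margin which does not depend on $M$ or $N$. \hfill$\square$

\section{Proof of Theorem \ref{MainThm}}
\label{AppMain}
\emph{Converse.} Let $R$ be achievable. Take a code satisfying \eqref{Fano}, and fix a realization of the profiles of Lemma~\ref{NetLemma}. Let $\eta^j$ attain $J_j([K]\setminus\{j\})$. For each $i$, apply Lemma~\ref{Envelope} to $f_i$ and the two points $g_{ij}\eta^j$, $j\in\cV_i$. This gives $\rho_i=\sup f_i$, $\rho_{i,A}$ and $\pi_{i,A}$, with
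\[
f_i(g_{ij}\eta^j)=\rho_i-\rho_i(\cN_{ij})+g_{ij}\,\pi_i(\cN_{ij})\cdot\eta^j\qquad\text{for all } j\neq i.
\]
For $j\notin\cV_i$, both sides are zero by \eqref{Two}. It follows from \eqref{Legendre} that
\[
J_j([K]\setminus\{j\})\geq\sum_{i\neq j}\big(\rho_i-\rho_i(\cN_{ij})\big)+\sum_t\log\Big(1+\sum_ig_{ij}\,\pi_i(\cN_{ij})_t\Big).
\]
For any lower families $\cE_i$, inequality \eqref{Dominate} and \eqref{Legendre} give
\[
J_j([K])\leq\sum_i\big(\rho_i-\rho_i(\cE_i)\big)+\sum_t\log\Big(1+\sum_ig_{ij}\,\pi_i(\cE_i)_t\Big).
\]

Let $Q$ consist of the realization of the profiles and an independent uniform time $t$, and set $p_{i,A}(Q)=(\pi_{i,A})_t$. By Lemma~\ref{NetLemma}, $\E\sum_Ap_{i,A}\leq P_i$. Take families $\cE_i$ as in \eqref{HK}. Subtracting the two bounds above, averaging, and using \eqref{Fano} with $S=[K]$, we get
\begin{equation}
\label{Almost}
R_j-\frac{\E\rho_j}n+\frac1n\sum_i\E\rho_i(\cE_i\setminus\cN_{ij})\ \leq\ \E\log\frac{1+\sum_ig_{ij}\,p_i(\cE_i)}{1+\sum_ig_{ij}\,p_i(\cN_{ij})}+3\delta_N.
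\end{equation}
Define
\[
R_{i,A}=\frac{\E\rho_{i,A}}n\quad(A\neq\emptyset),\qquad R_{i,\emptyset}=\frac{\E\rho_{i,\emptyset}}n+R_i-\frac{\E\rho_i}n.
\]
These rates sum to $R_i$, and they are nonnegative because $\E\rho_i\leq nR_i$. The layer $\emptyset$ belongs to $\cE_i\setminus\cN_{ij}$ exactly when $i=j$. So the left side of \eqref{Almost} is the left side of \eqref{HK}. Replacing each $R_{i,A}$ by $(R_{i,A}-3\delta_N)_+$ makes all constraints \eqref{HK} hold, since their right sides are nonnegative. Each user loses at most $12\delta_N$. As $\mathcal{G}$ is closed and is preserved when rates are lowered, part 1 follows.

\emph{Achievability.} Fix $Q$, powers and rates satisfying \eqref{HK}, and replace each $R_{i,A}$ by $R'_{i,A}=(R_{i,A}-N/M)_+$. We use superposition coding with coded time sharing and nonunique decoding \cite{HK,EGK}.

User $i$ has submessages $m_{i,A}$ of rates $R'_{i,A}$. For every $A$ and every value of $(m_{i,A'})_{A'\supseteq A}$, draw an independent codeword whose symbol at time $t$ is $\mathcal{CN}(0,p_{i,A}(Q_t)\mathbf{I}/M)$. The user sends the sum of its four codewords. Receiver $j$ looks for the unique value of its own message which is jointly typical with $(Y_j,\bH,Q)$ for some values of the submessages $m_{i,A}$ with $i\neq j$ and $j\in A$. The codewords of these layers do not depend on any other submessages.

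Consider a candidate in which the message of user $j$ is wrong. Let $\cE_i$ consist of $\cN_{ij}$ and of those decoded layers of user $i$ whose codeword index is wrong. This is a lower family, and $\cE_j$ is nonempty. There are at most $\exp(nN\sum_iR'_i(\cE_i\setminus\cN_{ij}))$ candidates with given families. Their wrong codewords are independent of the transmitted ones, given the time sharing sequence. By the packing lemma, the probability that one of them is accepted vanishes if
\[
\sum_iR'_i(\cE_i\setminus\cN_{ij})<\E\Big[\Lambda\big((g_{ij}\,p_i(\cE_i))_i\big)-\Lambda\big((g_{ij}\,p_i(\cN_{ij}))_i\big)\Big].
\]
If the left side is zero, there is no such candidate. Otherwise, \eqref{HK} and \eqref{Hardening} give this inequality in its non-strict form. An arbitrarily small reduction of the rates and powers makes it strict and enforces the power constraints. Each user loses at most $4N/M$, which proves part 2. \hfill$\square$

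\end{document}
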